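# The integral representation of higher-order Fréchet derivatives of matrix functions: A short proof and consequences for the level-2 condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schweitzer expressed the $k$th Fréchet derivative of an analytic matrix function as a contour integral of a sum of $k!$ resolvent products. We give a short proof of this theorem under the original hypotheses. The integrand comes from one application of the Leibniz rule to the equation $(\zeta I-X)R=I$, so no series expansion, remainder estimate, polarization or block matrix theorem is needed. The same computation covers Stieltjes functions $g$ and the functions $zg(z)$, at matrices without eigenvalues in $(-\infty,0]$. For these two classes and Hermitian positive definite $A$, we also prove directly that the absolute level-2 condition number is $|f''(\lambda_{\min})|$. This holds in every normalized unitarily invariant norm, whether or not $\lambda_{\min}$ is simple.

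## 1. Introduction

How a matrix function $f(A)$, $A\in\mathbb C^{n\times n}$, responds to perturbations of $A$ is described by its Fréchet derivatives [1, 2]. Put $L_f^{(0)}(A)=f(A)$. For $k\ge1$, the $k$th derivative is the map $L_f^{(k)}(A,E_1,\dots,E_k)$, linear in each $E_j$, for which

$$
L_f^{(k-1)}(A+E_k,E_1,\dots,E_{k-1})=L_f^{(k-1)}(A,E_1,\dots,E_{k-1})+L_f^{(k)}(A,E_1,\dots,E_k)+o(\|E_k\|). \tag{1}
$$

The norm of the first derivative is the absolute condition number,

$$
\operatorname{cond}(f,A)=\max_{\|E\|=1}\|L_f^{(1)}(A,E)\|.
$$

Its own sensitivity is measured by the level-2 condition number, studied for matrix functions by Higham and Relton [2]:

$$
\operatorname{cond}^{[2]}(f,A)=\lim_{\varepsilon\to0}\ \sup_{\|Z\|\le\varepsilon}\frac{|\operatorname{cond}(f,A+Z)-\operatorname{cond}(f,A)|}{\varepsilon}.
$$

The main result of Schweitzer's paper [3, Theorem 2] represents $L_f^{(k)}$, for analytic $f$, as a contour integral. It is the basis of the condition number formulas and quadrature algorithms in that paper. Nikitopoulos [4] has since given a proof for Banach algebras. Both proofs pass from order $k-1$ to order $k$ by differentiating the explicit formula already obtained, which grows with every step.

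We differentiate the equation that defines the resolvent instead. Its coefficient is affine in the matrix argument, so almost all terms vanish, whatever the order. This device is not new. It is standard in Taylor arithmetic [5], and Cohen, DeVore and Schwab [6] use the resulting recursion to bound mixed derivatives of solutions of parametric elliptic equations. Our observation is that it supplies all the algebra needed for the integral representation.

Section 2 contains the proof, a comparison with earlier proofs, and the versions for Stieltjes and related functions. Section 3 treats the level-2 condition number. Section 4 notes a consequence for the cost of quadrature, and Section 5 concludes. No result of [2, 3, 4] is used in our proofs.

## 2. A short proof of the integral representation

Fix $k\ge1$ and $E_1,\dots,E_k\in\mathbb C^{n\times n}$. For a smooth function $F$ of a matrix $X$, write

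$$
\partial_jF(X)=\frac{\mathrm d}{\mathrm ds}F(X+sE_j)\Big|_{s=0},
\qquad
\partial_J=\prod_{j\in J}\partial_j\quad\text{for }J\subseteq\{1,\dots,k\},
$$

with $\partial_\emptyset F=F$. We use two facts from calculus: differentiation under the integral sign, and the Leibniz rule for two factors,

$$
\partial_J(FG)=\sum_{K\subseteq J}(\partial_KF)(\partial_{J\setminus K}G).
$$

### 2.1. Functions given by a Cauchy integral

Let $f$ be analytic on and inside a contour $\Gamma$, which may consist of several closed curves. Let $U$ be the set of matrices whose eigenvalues all lie off $\Gamma$ and have winding number one. This set is open, since eigenvalues depend continuously on the matrix. The Cauchy integral definition of a matrix function [1, Chapter 1] reads

$$
f(X)=\frac1{2\pi i}\int_\Gamma f(\zeta)R(\zeta,X)\,\mathrm d\zeta,
\qquad R(\zeta,X)=(\zeta I-X)^{-1},\qquad X\in U. \tag{2}
$$

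By Cramer's rule, the entries of $R=R(\zeta,X)$ are rational functions of $\zeta$ and the entries of $X$, with denominator $\det(\zeta I-X)$. Hence $R$ is jointly smooth wherever it is defined. For $\pi$ in the symmetric group $S_k$, put

$$
M_\pi(\zeta;X)=RE_{\pi(1)}RE_{\pi(2)}\cdots RE_{\pi(k)}R .
$$

**Lemma 1.** *If $\zeta\notin\operatorname{spec}(X)$, then $\partial_1\cdots\partial_kR(\zeta,X)=\sum_{\pi\in S_k}M_\pi(\zeta;X)$.*

*Proof.* Apply $\partial_J$, with $J\neq\emptyset$, to $(\zeta I-X)R=I$. Since $\partial_j(\zeta I-X)=-E_j$ is constant, only the terms with at most one derivative on the first factor survive:

$$
(\zeta I-X)\,\partial_JR-\sum_{j\in J}E_j\,\partial_{J\setminus\{j\}}R=0,
\qquad\text{that is,}\qquad
\partial_JR=\sum_{j\in J}RE_j\,\partial_{J\setminus\{j\}}R. \tag{3}
$$

Start from $J=\{1,\dots,k\}$ and substitute (3) into itself until $\partial_\emptyset R=R$ is reached. This removes the indices one at a time, in every order exactly once, and the order $\pi(1),\dots,\pi(k)$ contributes $M_\pi$. ∎

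**Theorem 2** (Theorem 2 in [3]). *Let $A\in\mathbb C^{n\times n}$, and let $f$ be analytic on and inside a contour $\Gamma$ with winding number one about each eigenvalue of $A$. Then $f$ has Fréchet derivatives of every order $k\ge 1$ at $A$, and*

$$
L_f^{(k)}(A,E_1,\dots,E_k)=\frac1{2\pi i}\int_\Gamma f(\zeta)\sum_{\pi\in S_k}M_\pi(\zeta;A)\,\mathrm d\zeta. \tag{4}
$$

*Proof.* The integrand of (2) and all its partial derivatives in the entries of $X$ are continuous on $\Gamma\times U$, and $\Gamma$ is compact. So $X\mapsto f(X)$ is smooth on $U$ and may be differentiated under the integral sign. For a smooth map, the derivatives in (1) exist and equal $\partial_1\cdots\partial_kf(A)$. Now apply Lemma 1. ∎

**Remark 3** (Comparison with earlier proofs). We know of three other routes to (4).

* *Differentiating the explicit formula.* In [3], a Neumann expansion is inserted into each of the $k$ resolvents in each of the $(k-1)!$ products of order $k-1$. The first-order terms are then collected and matched with $S_k$, and the interchange with the integral is stated without proof. One can replace the expansion by the derivative of the inverse and a product rule for many factors, as in [7, Lemma 3.12] and the sketch in [4, Section 1.1]. One must still differentiate every product and reindex the result at every order. The complete proof in [4, Appendix A] is more general, and uses a multivariate functional calculus and perturbation formulas.
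* *Power series.* The classical approach of perturbation theory [8] integrates the Neumann series of $R(\zeta,A+H)$ term by term; see also [9] for noncommutative Taylor formulas. This requires uniform convergence on $\Gamma$ and the theorem that identifies the terms of a power series with derivatives. Polarization, or extraction of a mixed coefficient, is then needed to separate the $k$ directions.
* *Block matrices.* One can apply (2) to the $2^kn\times2^kn$ matrix of Higham and Relton [2, Theorem 3.5]; see also [10]. This requires their theorem that a corner block of $f$ at this matrix equals $L_f^{(k)}$. The corresponding block of the resolvent must then still be computed.

None of these steps occurs above. No product of resolvents is differentiated, and the derivative of the inverse is not an input, being the case $|J|=1$ of (3). The only step repeated $k$ times is a substitution. ⋄

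### 2.2. Stieltjes and related functions

A Stieltjes function has the form

$$
g(z)=\int_0^\infty\frac{\mathrm d\mu(t)}{t+z},\qquad z\notin(-\infty,0], \tag{5}
$$

where $\mu$ is a nonnegative measure on $[0,\infty)$ with $\int_0^\infty(1+t)^{-1}\mathrm d\mu(t)<\infty$. In [3], the derivatives of $g$ are found by a residue calculation and those of $zg(z)$ by a separate expansion. Lemma 1 gives both together.

**Corollary 4** (Corollary 3 and Theorem 4 in [3]). *Let $g$ be given by (5), let $h(z)=zg(z)$, and suppose that $A$ has no eigenvalue in $(-\infty,0]$. Then, for $k\ge1$,*

$$
\begin{aligned}
L_g^{(k)}(A,E_1,\dots,E_k)&=-\int_0^\infty\sum_{\pi\in S_k}M_\pi(-t;A)\,\mathrm d\mu(t),\\
L_h^{(k)}(A,E_1,\dots,E_k)&=\int_0^\infty t\sum_{\pi\in S_k}M_\pi(-t;A)\,\mathrm d\mu(t).
\end{aligned}
$$

*Proof.* Choose a closed ball $\mathcal B$ about $A$ in which no matrix has an eigenvalue in $(-\infty,0]$. For $X\in\mathcal B$, formulas (2) and (5) and Fubini's theorem give

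$$
g(X)=-\int_0^\infty R(-t,X)\,\mathrm d\mu(t),\qquad
h(X)=Xg(X)=\int_0^\infty\bigl(I+tR(-t,X)\bigr)\,\mathrm d\mu(t),
$$

where we used $-XR(-t,X)=I+tR(-t,X)$.

The function $(1+t)\|R(-t,X)\|_2$ is continuous on $[0,\infty)\times\mathcal B$ and tends to $1$ uniformly as $t\to\infty$, so it is bounded. By Lemma 1, each derivative of $R(-t,X)$ of order $\ell$ in $X$ is therefore $O((1+t)^{-\ell-1})$, uniformly on $\mathcal B$. Thus both integrands, and each of their derivatives, are dominated by a multiple of $(1+t)^{-1}$. We may differentiate under the integral sign and apply Lemma 1. ∎

## 3. The level-2 condition number at Hermitian positive definite matrices

For the functions of Corollary 4 and Hermitian positive definite $A$, Schweitzer [3, Theorem 7 and Corollary 8] proves that $\operatorname{cond}^{[2]}(f,A)\le|f''(\lambda_{\min})|$ in the Frobenius norm, with equality if $\lambda_{\min}$ is simple. That argument uses the second Fréchet derivative, together with an upper and a lower bound from [2].

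The proof below needs only the first Fréchet derivative, and it identifies a worst perturbation. Reducing a derivative norm to a scalar derivative through a resolvent integral is a technique familiar from work of Bhatia, Singh and Sinha; see [11, Chapter X] and [12].

Let $\|\cdot\|$ be a unitarily invariant norm, normalized so that $\|uu^H\|=1$ for unit vectors $u$. The Frobenius norm and the spectral norm $\|\cdot\|_2$ are examples. We use the standard inequalities [11, Chapter IV]

$$
\|C\|_2\le\|C\|,\qquad \|BCD\|\le\|B\|_2\,\|C\|\,\|D\|_2. \tag{6}
$$

**Theorem 5.** *Let $f(z)=g(z)$ or $f(z)=zg(z)$, with $g$ as in (5). Let $A$ be Hermitian positive definite with smallest eigenvalue $\lambda$, of any multiplicity. In every normalized unitarily invariant norm, and for $0<\varepsilon<\lambda$,*

$$
\max_{\|Z\|\le\varepsilon}|\operatorname{cond}(f,A+Z)-\operatorname{cond}(f,A)|=|f'(\lambda-\varepsilon)|-|f'(\lambda)|, \tag{7}
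$$

*where $Z\in\mathbb C^{n\times n}$ need not be Hermitian. In particular, $\operatorname{cond}^{[2]}(f,A)=|f''(\lambda)|$.*

*Proof.* Put $\mathrm d\nu=\mathrm d\mu$ in the first case and $\mathrm d\nu=t\,\mathrm d\mu$ in the second. Corollary 4 with $k=1$, applied to matrices and to scalars $x>0$, gives

$$
L_f^{(1)}(X,E)=\mp\int_0^\infty(X+tI)^{-1}E(X+tI)^{-1}\mathrm d\nu(t),
\qquad
\varphi(x):=|f'(x)|=\int_0^\infty\frac{\mathrm d\nu(t)}{(x+t)^2}.
$$

Let $u$ be a unit eigenvector of $A$ for $\lambda$. By (6), $\|L_f^{(1)}(A,E)\|\le\varphi(\lambda)\|E\|$, and equality holds for $E=uu^H$. Hence $\operatorname{cond}(f,A)=\varphi(\lambda)$. The same reasoning applies to $A-\varepsilon uu^H$, whose smallest eigenvalue is $\lambda-\varepsilon$. So $Z=-\varepsilon uu^H$ attains the right-hand side of (7).

Now let $\|Z\|\le\varepsilon$ and $t\ge0$. The smallest singular value of $A+Z+tI$ is at least $\lambda-\varepsilon+t>0$. Thus $A+Z$ has no eigenvalue in $(-\infty,0]$, and the matrices $P=(A+tI)^{-1}$ and $Q=(A+Z+tI)^{-1}$ satisfy

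$$
\|P\|_2=p:=\frac1{\lambda+t},\qquad
\|Q\|_2\le q:=\frac1{\lambda-\varepsilon+t},\qquad
\|Q-P\|_2=\|QZP\|_2\le\varepsilon pq=q-p .
$$

For $\|E\|=1$ it follows that

$$
\|QEQ-PEP\|=\|(Q-P)EQ+PE(Q-P)\|\le q^2-p^2 .
$$

Integrating against $\nu$ shows that the operator $L_f^{(1)}(A+Z,\cdot)-L_f^{(1)}(A,\cdot)$ has norm at most $\varphi(\lambda-\varepsilon)-\varphi(\lambda)$. The reverse triangle inequality now gives (7).

Finally, divide (7) by $\varepsilon$ and let $\varepsilon\to0$. The limit is $-\varphi'(\lambda)$, which equals $|f''(\lambda)|$ because $\varphi=\mp f'$ is nonincreasing. ∎

## 4. Computing the integrand

The quadrature method of [3, Section 4] forms the $k!$ products $M_\pi$ at each node, and Remark 14 there suggests storing ordered partial products. The recursion (3) needs only one matrix for each subset of the indices. With $W_J=\partial_JR(\zeta,A)$, it reads

$$
W_\emptyset=(\zeta I-A)^{-1},\qquad W_J=W_\emptyset\sum_{j\in J}E_jW_{J\setminus\{j\}}\quad(J\ne\emptyset),
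$$

and $W_{\{1,\dots,k\}}$ is the sum in (4). This is block back substitution for the last block column of the resolvent of the Higham–Relton matrix.

Since $\sum_J|J|=k2^{k-1}$, each node requires one inversion and $k2^{k-1}+2^k-1$ matrix products. For dense matrices, an $m$-node rule therefore costs $O(mk2^kn^3)$ operations, with $O(2^kn^2)$ storage. This is an operation count only: we have not studied run times or rounding errors.

## 5. Conclusions

The integral representation (4) follows by differentiating $(\zeta I-X)R=I$ and integrating the result against $f$. The same recursion gives the formulas for Stieltjes functions $g$ and for $zg(z)$, and it evaluates the integrand at a cost that is exponential rather than factorial in $k$. For these two classes of functions and Hermitian positive definite $A$, the first derivative suffices to determine the level-2 condition number, with no assumption on the multiplicity of the smallest eigenvalue.
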